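# A Logarithmic Sampling Threshold for Almost-Everywhere Convergence in the Discrete-time Networked Competitive Bivirus SIS Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limiting behavior of the discrete-time networked competitive bivirus susceptible-infected-susceptible (SIS) model. Let $h$ be the sampling period, and let $\kappa\le1$ be $h$ times the largest total rate at a node. Suppose that all healing rates are at least $\beta_*$, and that the edges of weight at least $\beta_*$ connect each layer strongly, with diameter at most $d$. We prove that almost every trajectory converges to an equilibrium if $\kappa d\log(1/(h\beta_*))$ is below an absolute constant. Neither a coexistence equilibrium nor generic parameters are required. The constant cannot be taken arbitrarily large: there are directed networks with $d=1$, arbitrarily small $\kappa$ and bounded $\kappa\log(1/(h\beta_*))$ that have both a coexistence equilibrium and an exponentially stable periodic orbit. This disproves a theorem of Gracy, Liu, Başar and Uribe. These orbits have period $O(\kappa^{-2})$, and we show that this is the least possible order.

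## I. Introduction

Epidemic data are collected at discrete instants, and the models fitted to them are often sampled versions of differential equations. Such a model supports long-term prediction only if sampling does not create behavior of its own. This paper asks how fine the sampling must be when two viruses compete on a network.

The networked SIS model goes back to [2], and its competitive bivirus version is studied in, among others, [3]–[5]. In continuous time, and for generic parameters, almost every trajectory converges to an equilibrium [5]. The discrete-time model was introduced in [6], and conditions for dominance and coexistence are given in [7]. The closest work is that of Gracy, Liu, Başar and Uribe [1]. Their Theorem 1 asserts that, if the sampling period is small enough for monotonicity (Assumption 2 below) and a coexistence equilibrium exists, then there are no periodic orbits and every trajectory converges.

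Monotonicity alone does not give such a conclusion. Typical orbits of smooth strongly monotone maps converge to periodic orbits [8], [9], which need not be fixed points [10]. Bounds on the stable periods survive small $C^1$ perturbations [11]. That result does not quantify the perturbation, and it starts from strong monotonicity, which the bivirus model loses when a virus is absent. Our contributions are the following.

i) For strongly connected layers, we prove almost-everywhere convergence to equilibria under a sampling condition that is logarithmic in the weakest coupling needed for connectivity. No coexistence equilibrium is assumed; see Theorem 1.

ii) We show that the constant in this condition cannot be made arbitrarily large. Exponentially stable periodic orbits occur under all the hypotheses of [1, Theorem 1], with bounded rates and arbitrarily small sampling period; see Theorem 2.

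iii) Under Assumptions 1 and 2 below, we bound from below the period of a stable periodic orbit on any network. The bound matches the examples up to a constant factor; see Theorem 3.

### Paper Outline

Section II presents the model and the questions. Sections III, IV and V contain Theorems 1, 2 and 3, respectively. Section VI concludes.

### Notations and Preliminaries

We write $\|\cdot\|$ for the maximum norm, $\circ$ for the entrywise product, $\rho(\cdot)$ for the spectral radius, and $\operatorname{osc}\xi=\max_i\xi_i-\min_i\xi_i$. Vector inequalities are entrywise, and $\gg$ means strict inequality in every entry. For a sequence $a$, we put $a^+(k)=a(k+1)$ and $\Delta a=a^+-a$. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute and may change from line to line.

A *cycle* is a periodic orbit of least period at least two. It is *linearly unstable* if the product of the Jacobians over one period has spectral radius greater than one.

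## II. Problem Formulation

### A. Model

There are $n$ nodes. Virus $\ell\in\{1,2\}$ has healing rates $\delta_i^\ell$ and infection matrix $B^\ell=[\beta_{ij}^\ell]$. Let $x$ and $y$ be the vectors of fractions infected by viruses 1 and 2, and let $s=\mathbf 1-x-y$. For a sampling period $h>0$, put $A=hB^1$, $B=hB^2$, $\delta=h\delta^1$ and $\gamma=h\delta^2$. The model of [1], [6] is

$$x^+=x-\delta\circ x+s\circ Ax,\qquad y^+=y-\gamma\circ y+s\circ By. \tag{1}$$

We write it as $z^+=f(z)$, with $z=(x,y)$ in $\mathcal D=\{z:x,y,s\ge0\}$. A coexistence equilibrium is a fixed point in $\operatorname{int}\mathcal D$.

### B. Assumptions

**Assumption 1.** We have $n>1$, $\delta_i^\ell>0$ and $\beta_{ij}^\ell\ge0$.

**Assumption 2.** The number $\kappa:=h\max_{i,\ell}\big(\delta_i^\ell+\sum_j\beta^1_{ij}+\sum_j\beta^2_{ij}\big)$ is at most $1$.

**Assumption 3.** The matrices $B^1$ and $B^2$ are irreducible.

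Together with the existence of a coexistence equilibrium, these are the hypotheses of [1, Theorem 1].

Under these assumptions we can choose $\beta_*>0$ and an integer $d\ge1$ with two properties. Every healing rate is at least $\beta_*$. In each layer, every node is reached from every other by a path of at most $d$ edges, each of weight at least $\beta_*$. For any such choice, define

$$\chi=\kappa\, d\,\log\frac1{h\beta_*}.$$

### C. Technical preliminaries

Write $z\le_K z'$ if $x\le x'$ and $y\ge y'$. Accordingly, we reverse the sign of the $y$-part of every tangent vector. The Jacobian of $f$ then becomes

$$J=\begin{bmatrix}I-\operatorname{diag}(\delta+Ax)+\operatorname{diag}(s)A&\operatorname{diag}(Ax)\\ \operatorname{diag}(By)&I-\operatorname{diag}(\gamma+By)+\operatorname{diag}(s)B\end{bmatrix}.$$

Put $u=(x,y,s)$ and $\Pi(u)=(s\circ Ax,\ s\circ By,\ \delta\circ x+\gamma\circ y)$.

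**Lemma 1** (cf. [1], [6]). Under Assumptions 1 and 2, on $\mathcal D$ we have

$$u^+\ge(1-\kappa)u+\Pi(u),\qquad J\ge(1-\kappa)I. \tag{2}$$

Hence $\mathcal D$ is positively invariant, and $f$ preserves $\le_K$ on $\mathcal D$.

*Proof:* We have $u^+=u+\Pi(u)-(\delta,\gamma,Ax+By)\circ u$, so (2) follows from the definition of $\kappa$. Monotonicity follows because $\mathcal D$ is convex. $\square$

**Lemma 2.** Let $g$ be a polynomial map. For $\zeta\in\mathbb C$, let $z^\zeta(j+1)=z^\zeta(j)+\zeta g(z^\zeta(j))$, with $z^\zeta(0)$ independent of $\zeta$. Then $\Delta^lz^\zeta(j)$ is a polynomial in $\zeta$ divisible by $\zeta^l$.

*Proof:* For a polynomial $\varphi$, the difference $\varphi(z+\zeta g(z),\zeta)-\varphi(z,\zeta)$ is $\zeta$ times a polynomial. Apply this $l$ times. $\square$

We combine this with Schwarz's lemma. If a vector polynomial is divisible by $\zeta^l$ and has seminorm at most $M$ on $|\zeta|=R>1$, then its seminorm at $\zeta=1$ is at most $MR^{-l}$.

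### D. Problem Statements

We address three questions about system (1).

i) For which sampling periods does almost every trajectory converge?

ii) Can a cycle be stable under the hypotheses of [1, Theorem 1]?

iii) How short can a stable cycle be?

## III. System (1) converges almost everywhere when $\chi$ is small

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. Let Assumptions 1–3 hold, and suppose that $\chi\le c_0$.

i) For Lebesgue-almost every $z(0)\in\mathcal D$, the trajectory converges to an equilibrium $z^*$ with $\rho(J(z^*))\le1$.

ii) Every nonconvergent trajectory with $z(0)\in\operatorname{int}\mathcal D$ satisfies $\limsup_k k^{-1}\log\|Df^k(z(0))\|>0$. In particular, every cycle in $\operatorname{int}\mathcal D$ is linearly unstable.

For a cooperative flow, the velocity solves the variational equation and can be compared with a positive solution; see [12] for an exposition. We replace the velocity by the interpolating vector field of Gelfreich and Vieiro [13], and we follow their complex-parameter method. We need an error bound that is quadratic in the velocity and scales correctly when one virus is rare.

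Let $g(z)=f(z)-z$, $m=\lfloor1/(200\kappa)\rfloor$ and $\mathsf D=\sum_{l=1}^m(-1)^{l-1}\Delta^l/l$. Along a trajectory, define

$$v(k)=(\mathsf Dz)(k),\qquad r(k)=v(k+1)-J(k)v(k).$$

For a tangent vector $t=(t_x,t_y)$ at $z$, put

$$|t|_x=\|t_x\|+\|x\|\|t\|,\qquad |t|_y=\|t_y\|+\|y\|\|t\|.$$

**Lemma 3.** Let Assumption 1 hold, and let $\kappa$ be below an absolute constant. Along every trajectory in $\mathcal D$:

a) $\frac23\|g(z)\|\le\|v\|\le\|z\|$;

b) $\big\|\sum_{j=k}^{k'}v(j)\big\|\le4$ for all $k\le k'$;

c) $\|r_x\|\le e^{-1/(200\kappa)}\|v\|\,|v|_x$, and likewise for $y$.

*Proof:* It suffices to work at time $0$, with $z=z(0)$ and $g=g(z)$. Let $\mathcal N$ be any of $\|\cdot\|$, $|\cdot|_x$, $|\cdot|_y$, taken at $z$. Consider the orbit $z^\zeta(j)$ from $z$, for $|\zeta|\le8$ and $j\le m$.

By induction, $\|x^\zeta(j)\|\le(1+48\kappa)^j\|x\|\le2\|x\|$, and likewise for $y$. On the convex region defined by these bounds,

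$$\mathcal N(Dg\,t)\le14\kappa\,\mathcal N(t). \tag{3}$$

Hence $\mathcal N(g(z^\zeta(j)))\le(1+112\kappa)^m\mathcal N(g)\le2\mathcal N(g)$. Since $\Delta^lz^\zeta=\zeta\Delta^{l-1}g(z^\zeta)$, Lemma 2 and Schwarz's lemma give

$$\mathcal N(\Delta^lz)\le2\cdot4^{1-l}\mathcal N(g),\qquad 1\le l\le m.$$

Thus $\mathcal N(v-g)\le\mathcal N(g)/3$. This proves a), because $\|g\|\le\kappa\|z\|$. Moreover, $v=\Delta\Psi$ with $\Psi=\sum_{l=1}^m(-1)^{l-1}\Delta^{l-1}z/l$, and $\|\Psi\|\le2$. This proves b).

Applying $\mathsf D$ to (1) shows that $r_x$ is the value at $\zeta=1$ of

$$R(\zeta)=\mathsf D\big[(s^\zeta(j)-s)\circ A(x^\zeta(j)-x)\big]_{j=0}.$$

By Lemma 2, the coefficient of $\zeta^l$ in $z^\zeta(j)$ is a polynomial in $j$ of degree at most $l$. The coefficient of $\zeta^l$ in the bracket therefore has degree at most $l$ and a double zero at $j=0$. By Newton's formula, $\mathsf D=d/dj$ on polynomials of degree at most $m$. So $\zeta^{m+1}$ divides $R$.

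On $|\zeta|=8$ we have $\|R\|\le2^{m+1}\cdot32m\|g\|\cdot16m\kappa|g|_x$. Hence $\|r_x\|\le512\,m^2\kappa\,4^{-m-1}\|g\|\,|g|_x$, which gives c) for small $\kappa$. $\square$

*Proof of Theorem 1:* Put $b=h\beta_*$, $\mu=b^d$ and $L=d+1$. Since $3b\le\kappa$, the hypothesis gives $\kappa d\le c_0$ and $\mu\ge e^{-c_0/\kappa}$. In each layer, a node has at most $\kappa/b$ incoming edges of weight at least $\beta_*$. Therefore $n\le(1+\kappa/b)^d\le1/\mu$. Also $L\le1/\mu$.

Write $X\lesssim Y$ if $X\le\mu^{-C}Y$. Fix a trajectory in $\operatorname{int}\mathcal D$, and put $E(k)=J(k-1)\cdots J(0)\mathbf 1\gg0$. Then $\|E(k)\|=\|Df^k(z(0))\|$.

**Step 1 (positivity).** Over $L$ steps, $\|x\|$ and $\|y\|$ change by a factor of at most $2$. By (2), $s_i(k)\ge b$ for $k\ge1$. Hence $I-\operatorname{diag}(\delta)+\operatorname{diag}(s)A$ and the diagonal blocks of $J$ have entries at least $b^2$ on the diagonal and on the edges of weight at least $\beta_*$.

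It follows that, for $k\ge L$, we have $x_i\gtrsim\|x\|$ and $(Ax)_i\gtrsim\|x\|$, and likewise for $y$. Moreover, entrywise within each block,

$$J(k+L-1)\cdots J(k)\gtrsim\begin{bmatrix}1&\|x(k)\|\\ \|y(k)\|&1\end{bmatrix}. \tag{4}$$

By (3), $|E|_x$ and $|E|_y$ grow by a factor of at most $4$ within $L$ steps. Together with (4), this gives, for $k\ge2L$,

$$E_{x,i}\gtrsim|E|_x,\qquad E_{y,i}\gtrsim|E|_y. \tag{5}$$

From now on $k\ge2L$. Within $L$ steps, each entry of $E$ changes by a factor between $1/2$ and $\mu^{-C}$. Define

$$q_x=\frac{\|x\|\|E_y\|}{\|E_x\|},\qquad q_y=\frac{\|y\|\|E_x\|}{\|E_y\|},\qquad q=\max(q_x,q_y)\lesssim1.$$

**Step 2 (ratios).** Put $\xi_i=v_i/E_i$ and $P_{ij}(k)=J_{ij}(k)E_j(k)/E_i(k+1)$. The matrix $P(k)$ is stochastic. Since $|v|_x\le\|\xi\|\,|E|_x$, and likewise for $y$, Lemma 3c) and (5) give

$$\|\xi^+-P\xi\|\le\eta\|v\|\|\xi\|,\qquad\eta=\mu^{-C}e^{-1/(200\kappa)}. \tag{6}$$

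By decreasing $c_0$, we can make $\eta$ smaller than any prescribed absolute power of $\mu$.

**Step 3 (ratios of one sign).** Suppose that $\operatorname{osc}\xi(k)<M/2$ for some $k$, where $M=\|\xi(k)\|$. Then all entries have one sign, say $\xi_i(k)>M/2$.

If $\xi\gg0$ on $[k,k']$, Lemma 3b) gives $\sum_{j=k}^{k'}\|v(j)\|\le8n$. By (6), $\|\xi\|\le e^{8n\eta}M\le2M$ on this interval, and

$$\min_i\xi_i(k'+1)\ge M/2-16n\eta M>0.$$

By induction, $\sum_j\|v(j)\|<\infty$. The trajectory then converges, by Lemma 3a).

**Step 4 (the remaining case).** Suppose that $\operatorname{osc}\xi\ge\|\xi\|/2$ for all $k\ge2L$. By (4) and (5), the product $P(k+L-1)\cdots P(k)$ has entries $\gtrsim1$ in its diagonal blocks. Its off-diagonal blocks have entries $\gtrsim q_x$ and $\gtrsim q_y$, respectively. So some column has all entries $\gtrsim q$. With (6) and Lemma 3a), this gives

$$\operatorname{osc}\xi(k+L)\le\exp\big(-\mu^{C_1}q(k)+16L\eta\|z(k)\|\big)\operatorname{osc}\xi(k). \tag{7}$$

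Near the boundary of $\mathcal D$, the number $q$ may be too small to absorb the error term. To compensate, put $\alpha_x=\max_iE_{x,i}/x_i$ and $\alpha_y=\max_iE_{y,i}/y_i$. The upper left block of $J$ is nonnegative and sends $x$ to $x^+-x\circ Ax$. Therefore

$$E_x^+\le\alpha_x(x^+-x\circ Ax)+Ax\circ E_y.$$

Since $\|E_y\|\le q\alpha_x$, Step 1 gives $\alpha_x^+\le\alpha_x(1-\mu^C\|x\|+\mu^{-C}q)$, and likewise for $y$. Enlarging the absolute constant $C_1\ge1$ if necessary, we get

$$(\alpha_x\alpha_y)(k+L)\le\exp\big(-\mu^{C_1}\|z(k)\|+\mu^{-C_1}q(k)\big)(\alpha_x\alpha_y)(k). \tag{8}$$

Let $\theta=\mu^{2C_1}$ and $V=(\alpha_x\alpha_y)^\theta\operatorname{osc}\xi$. The terms in $q$ cancel between (7) and (8). Hence, for small $c_0$,

$$V(k+L)\le\exp\big(-\tfrac12\mu^{3C_1}\|z(k)\|\big)V(k). \tag{9}$$

Finally, (5) gives $\alpha_x,\alpha_y\gtrsim\|E\|$, so

$$\|v\|\le\|\xi\|\|E\|\lesssim V\|E\|^{1-2\theta}\le V(1+\|E\|). \tag{10}$$

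**Step 5 (proof of ii).** Suppose that the trajectory does not converge, so that Step 4 applies. We claim that $\liminf\|z(k)\|>0$.

Let $w\gg0$ be a left Perron vector of $I-\operatorname{diag}(\delta)+A$, with eigenvalue $\rho_1$. Then

$$w^\top x^+=\rho_1w^\top x-w^\top\big((x+y)\circ Ax\big).$$

If $\rho_1\le1$, then $w^\top x$ loses a fixed multiple of $\|x\|^2$ at each step, so $x\to0$. If $\rho_1>1$, then $w^\top x$ increases whenever $\|z\|$ is small. The same alternative holds for $y$.

Since $z\not\to0$, at least one virus has Perron eigenvalue above one. Add the linear functionals of all such viruses. For large $k$, this sum increases whenever it is small, and it never shrinks by more than a factor $1-\kappa$ in one step. The claim follows.

By (9), $V$ decays exponentially. If $\|E\|$ grew subexponentially, (10) would give $\sum_k\|v(k)\|<\infty$, and the trajectory would converge. This proves ii).

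**Step 6 (proof of i).** As in [14], we integrate over ordered lines. On a segment in $\mathcal D$ parallel to $(\mathbf 1,-\mathbf 1)$, each coordinate of $f^k$ is monotone with values in $[0,1]$. So the integral of $\|E(k)\|$ along the segment is bounded independently of $k$. By Fubini's theorem, $\sum_kk^{-2}\|E(k)\|<\infty$ for almost every $z(0)$.

By ii), almost every trajectory therefore converges to an equilibrium $z^*$. For any $\vartheta>0$, we have $J(k)\ge(1-\vartheta)J(z^*)$ for large $k$. Thus $\rho(J(z^*))>1$ would force $E$ to grow exponentially, which is excluded. $\square$

**Remark 1** (Comparison with continuous time). The ratio $\Lambda=\kappa/(h\beta_*)$ does not depend on $h$, and $\chi\le c_0$ holds whenever $\kappa\le c/(d\log(2d\Lambda))$. So Theorem 1 covers every network satisfying Assumptions 1 and 3 once $h$ is small. Unlike the continuous-time result of [5], it allows continua of equilibria.

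## IV. Existence of a stable periodic orbit

**Theorem 2.** There are absolute constants $C,h_0>0$ such that, for every $h\in(0,h_0]$, some network satisfying Assumptions 1–3 has the following properties.

i) It has $n\le C/h$ nodes and $1000h\le\kappa\le1200h$. All healing rates equal $10$, and all infection rates are at least $e^{-C/h}$. In particular, one can take $d=1$, with $\chi$ bounded independently of $h$.

ii) It has a coexistence equilibrium.

iii) It has a locally exponentially stable cycle in $\operatorname{int}\mathcal D$, of period at most $C\kappa^{-2}$.

The network is a ring of six units, each of which suppresses the next. Two switching fronts travel around it. This architecture comes from repressilator rings [15], whose even versions have weakly unstable oscillations [16]. We stabilize the oscillation by locking each front to the sampling instants. Exponentially small effects of discretization are known from [17]. Here a chain of nodes makes the effect explicitly computable.

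### A. The ring

Let

$$\lambda=\frac{1-10h}{1-12h},\quad\nu=\sqrt\lambda,\quad a=10+\frac{\lambda-1}h,\quad a'=10+\frac{\nu-1}h,\quad\bar q=1-\frac{10}{a'}.$$

As $h\to0$, we have $a\to12$, $a'\to11$, $\bar q\to1/11$ and $h\le\log\nu=h+O(h^2)$. In this section,

$$m=\lceil400/h\rceil,\qquad N=\lceil K/h^2\rceil,\qquad T=hN,\qquad\varepsilon=\nu^{-N}\le e^{-T}.$$

The exponents $c$ below do not depend on $K$. We fix $K$ so large that $6^m\le\varepsilon^{-1/10}$ and that each power $\varepsilon^c$ that occurs is at most $e^{-13/h}$. We then take $h$ small.

The *own* virus of unit $j\in\mathbb Z_6$ is virus 1 for even $j$ and virus 2 for odd $j$. The other virus is *foreign*. The unit has $m+2$ nodes, with own levels $p_j=c_{j,0},\ c_{j,1},\dots,c_{j,m},\ q_j$. The foreign virus is present only at the first and last nodes, with levels $\tilde p_j$ and $\tilde q_j$. The ring is the following instance of (1):

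$$\begin{aligned}
p_j^+&=(1-10h)p_j+h(1-p_j-\tilde p_j)(ap_j+\eta_1q_{j-2}),\\
c_{j,i}^+&=(1-10h)c_{j,i}+12h(1-c_{j,i})c_{j,i-1}\qquad(1\le i\le m),\\
q_j^+&=(1-10h)q_j+h(1-q_j-\tilde q_j)(a'q_j+\eta_2c_{j,m}),\\
\tilde p_j^+&=(1-10h)\tilde p_j+100h(1-p_j-\tilde p_j)q_{j-1}/\bar q,\\
\tilde q_j^+&=(1-10h)\tilde q_j+100h(1-q_j-\tilde q_j)q_{j-1}/\bar q.
\end{aligned}\tag{11}$$

Given a closed interval $\mathcal I\subset[1,2]$, we define three types of state for a unit.

- **Type 0:** $q\in\varepsilon\mathcal I$ and $\tilde q\le\varepsilon^{1/2}$.
- **Type 1:** $|q-\bar q|\le\varepsilon^{1/4}$ and $\tilde q\le\varepsilon^{1/2}$.
- **Type 2:** $p\le\varepsilon^{9/2}$, $|\tilde p-10/11|\le\varepsilon^{1/4}$, $c_i\le\varepsilon^4$ for all $i$, and $q\le\varepsilon^6$.

**Proposition 1.** One can choose $\eta_1\asymp\varepsilon^4$, $\eta_2\asymp\varepsilon^2$ and $\mathcal I$ so that the following holds. If each unit $j$ has type $j\bmod3$ at time $0$, then it has type $(j+1)\bmod3$ at time $4N$. Every defining inequality then holds with slack at least $\varepsilon^7$.

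*Proof:* We study units $0,1,2$ on $[0,4N]$, treating $q_4\in[0,1]$ and $q_5\in[0,\varepsilon^{3/4}]$ as arbitrary input sequences. We shall find that $q_2=O(\varepsilon)$ throughout. The same argument applies to units $3,4,5$. Since the state at time $k+1$ depends only on the inputs up to time $k$, induction on $k$ then justifies the input bounds in the ring.

**Step 1 (unit 0 switches on).** We have $\tilde q_0\le\varepsilon^{1/2}$ throughout, and $\tilde q_0(4N)=O(\varepsilon^{3/4})$. Write $q_0(0)=\varepsilon u$, and let $q_0^*$ be the orbit of $\varepsilon u$ under $\psi(q)=q(\nu-ha'q)$.

This orbit increases, and $q_0^*(k)\le2\nu^{k-N}$. Since $1/\psi(q)\le1/(\nu q)+O(h)$, we have $q_0^*(N)\asymp1$. The identity $\bar q-\psi(q)=(\bar q-q)(1-ha'q)$ then gives $\bar q-q_0^*(k)=O(\nu^{-(k-N)/2})$.

The map $\log q\mapsto\log\psi(q)$ is $1$-Lipschitz. As long as $q_0\ge\varepsilon/2$, we have $\log q_0^+=\log\psi(q_0)+O(h\varepsilon^{1/2})$. By induction,

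$$q_0=q_0^*\,(1+O(\varepsilon^{1/3})). \tag{12}$$

Thus unit 0 ends with type 1.

**Step 2 (unit 1 switches off).** From time $N+O(1/h)$ on, $100q_0/\bar q\ge99$. The susceptible fractions at the first and last nodes of unit 1 then satisfy $s^+\le(1-109h)s+10h$. They are below $1/10$ after $O(1/h)$ further steps. From then on,

$$p_1^+\le(1-8h)p_1+h\eta_1q_5,\qquad q_1^+\le(1-8h)q_1+h\eta_2c_{1,m}.$$

Since $1-8h\le\nu^{-7}$, and since $q_1$ drives the foreign levels of unit 2,

$$q_1,\ \tilde p_2,\ \tilde q_2=O(\nu^{-7(k-N)}+\varepsilon^2). \tag{13}$$

For $k\ge2N$ we have $p_1=O(\varepsilon^{19/4})$. Comparison with the linear chain gives

$$c_{1,i}(k)\le6^i\big[(1-8h)^{k-2N}+O(\varepsilon^{19/4})\big].$$

Hence $c_{1,i}\le\varepsilon^{9/2}$ for $k\ge3N$, and $q_1(4N)=O(\varepsilon^{13/2})$. Also $q_0=\bar q+O(\varepsilon^{1/3})$ for $k\ge2N$, so $\tilde p_1(4N)=10/11+O(\varepsilon^{1/3})$. Thus unit 1 ends with type 2.

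**Step 3 (from $q_0$ to $p_2$).** Put $w=p_2/\eta_1$. Then $w(0)=O(\varepsilon^{1/2})$ and

$$w^+=Gw+h(1-\tilde p_2-\eta_1w)q_0,\qquad G=1-10h+ha(1-\tilde p_2-\eta_1w)\le\lambda. \tag{14}$$

In particular $w(k)=O(\varepsilon^{1/2}\lambda^k)$, so $p_2=O(\varepsilon^{1/2})$ for $k\le2N$.

The *reference system* consists of the equations for $(q_0,q_1,\tilde q_1,\tilde p_2,w)$ with $\tilde q_0=\eta_1=\eta_2=0$. We mark by a star its solution from $(\varepsilon u,\bar q,0,10/11,0)$, and define

$$\Gamma(u)=\lambda^{-N}w^*(2N),\qquad u\in[1,2].$$

This function does not depend on $\eta_1$ or $\eta_2$. It is nondecreasing: raising $u$ raises $q_0^*,\tilde q_1^*,w^*$ and lowers $q_1^*,\tilde p_2^*$. Estimate (13) holds for $q_1^*$ and $\tilde p_2^*$, and $\tilde p_2^*\le10/11$.

At $(\tilde q_1,q_1,\tilde p_2)=(0,\bar q,10/11)$ with $q_0=0$, the reference equations for these three variables have Jacobian $I+hM$. Here $M$ is bounded and triangular, with diagonal entries at most $-1$. In a suitable weighted maximum norm, these equations therefore contract by $1-h/2$ on a fixed neighborhood of that point, as long as $q_0$ is below a fixed constant.

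Consequently, for $k\le N-C/h$, the actual and reference values of these variables stay in that neighborhood and differ by $O(\varepsilon^{1/4})$. Gronwall's inequality gives a difference $O(\varepsilon^{1/8})$ up to time $(1+c)N$, for a small absolute $c$. After that time, (13) applies to both solutions. Hence

$$\tilde p_2-\tilde p_2^*=O(\varepsilon^c),\qquad k\le2N. \tag{15}$$

Now solve (14) by variation of constants. We have $G\le1$ for $k\le N-C/h$, and $q_0=O(\min(1,\nu^{k-N}))$. It follows that

$$w(k)=O(\lambda^{\max(0,k-N)}), \tag{16}$$

and that $w(0)$ contributes $O(\varepsilon^{1/2}\lambda^N)$ to $w(2N)$. Bound (16) also holds for $w^*$. On $[N,2N]$ we have $q_0^*\asymp1$ and, by (13), $\sum_k(\lambda-G^*(k))=O(1)$. Thus $\Gamma\asymp1$.

By (12) and (15), each source term in the formula for $w(2N)$ equals its starred counterpart times $1+O(T\varepsilon^c)$. After decreasing $c$,

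$$p_2(2N)=\eta_1\varepsilon^{-2}\,\Gamma(u)\,(1+O(\varepsilon^c)). \tag{17}$$

The same comparison applies to the reference solution advanced by one step, which starts with $q_0=\varepsilon\nu u(1+O(\varepsilon))$. Since $w^*(2N+1)=\lambda w^*(2N)(1+O(\varepsilon^2))$, we obtain

$$\Gamma(\nu u)=\lambda\Gamma(u)(1+O(\varepsilon^c)),\qquad1\le u\le2/\nu. \tag{18}$$

**Step 4 (from $p_2$ to $q_2$).** Suppose that $p_2(2N)=\varepsilon^2t$ with $t\in[1/6,\nu/6]$. Step 5 will ensure this. Put $Z_k=t\lambda^{k-3N}$ and $\phi(Z)=Z/(1+6Z)$. The choice of $\lambda$ gives the identity

$$\phi(\lambda Z)=(1-10h)\phi(Z)+12h(1-\phi(Z))\phi(\lambda Z).$$

Thus $\phi(Z_{k-i})$ solves the chain equations exactly.

For $k\le2N$, (16) gives $p_2=O(\varepsilon^4\nu^k)$, and hence

$$c_{2,i}(k)=O\big((6/5)^i\varepsilon^4\nu^k\big). \tag{19}$$

For $k\ge2N$, (13) gives $p_2^+=\lambda p_2-hap_2^2+O(h\varepsilon^2p_2+h\varepsilon^4)$. Divide by $Z_{k+1}\ge\varepsilon^2/6$ and sum. This yields first $p_2/Z_k\le1+O(T\varepsilon^2)$, and then $p_2/Z_k\ge1-O(T\varepsilon^2+Z_k)$.

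The errors $e_i(k)=c_{2,i}(k)-\phi(Z_{k-i})$ therefore satisfy $e_0=O(TZ_k^2)$ and

$$e_i^+=(1-10h-12hc_{2,i-1})e_i+12h(1-\phi(Z_{k-i}))e_{i-1}.$$

In particular, $|e_i^+|\le(1-10h)|e_i|+12h|e_{i-1}|$. Using $\lambda^2\ge1+4h$, and (19) at time $2N$, we obtain by induction

$$|e_m(k)|\le\min\{1,\ CT(6/7)^mZ_k^2\}+C(6/5)^m\varepsilon^2,\qquad k\ge2N. \tag{20}$$

Let $\hat q^+=\nu\hat q+h\eta_2c_{2,m}$ with $\hat q(0)=q_2(0)$. This sequence is nondecreasing and dominates $q_2$. Also

$$\hat q(4N)=\nu^{4N}q_2(0)+h\eta_2\sum_{k=0}^{4N-1}\nu^{4N-1-k}c_{2,m}(k).$$

Replace $c_{2,m}(k)$ by $\phi(Z_{k-m})$ and extend the sum to $\mathbb Z$. The result is

$$h\eta_2\nu^{N-1-m}S(t)\asymp\varepsilon,\qquad\text{where}\quad S(t)=\sum_{k\in\mathbb Z}\nu^{-k}\phi(t\lambda^k).$$

The initial value, the terms governed by (19), the last term of (20) and the added tails cause a relative error $O(T(6/5)^m\varepsilon)$. The first term of (20) causes a relative error of order

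$$\sum_kh\nu^{3N-k}\min\{1,\ T(6/7)^m\nu^{4(k-3N)}\}=O\big(T^{1/4}(6/7)^{m/4}\big).$$

Both errors are $O(e^{-13/h})$. In particular, $q_2=O(\varepsilon)$ throughout, as announced.

For $k\ge2N$ we have $1-q_2-\tilde q_2=1-O(\varepsilon)$. So passing from $\hat q$ to $q_2$ changes the contribution of these times by a factor $1+O(T\varepsilon)$. We conclude that

$$q_2(4N)=h\eta_2\nu^{N-1-m}S(t)\,\big(1+O(e^{-13/h})\big). \tag{21}$$

**Step 5 (locking).** The function $S$ is increasing. With $\theta=\log\nu$, Poisson summation gives

$$S(\lambda^\sigma/6)=\frac{\nu^\sigma}{12}\sum_{k\in\mathbb Z}\operatorname{sech}(\theta(k+\sigma))=\frac{\pi\nu^\sigma}{12\theta}\sum_{j\in\mathbb Z}\operatorname{sech}\Big(\frac{\pi^2j}\theta\Big)\cos(2\pi j\sigma).$$

Hence $S(\nu/6)/S(1/6)=\nu^{1/2-\omega}$, where $\omega\sim8e^{-\pi^2/\theta}/\theta$. In particular, $e^{-10/h}\le\omega\le1/4$. On logarithmic scales with base $\lambda$ or $\nu$, the errors in (17), (18) and (21) are therefore $o(\omega)$.

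Let $l=(1-\omega)/2$ and $H(\tau)=\log_\lambda\Gamma(\nu^\tau)$. By (18),

$$\int_0^1\big(H(\tau+l)-H(\tau)\big)d\tau=\int_0^l\big(H(\tau+1)-H(\tau)\big)d\tau=l+o(\omega).$$

Choose $\tau\in[0,1]$ with $H(\tau+l)-H(\tau)\le l+o(\omega)$, and set $\mathcal I=[\nu^\tau,\nu^{\tau+l}]$.

The interval $[1/6,\nu/6]$ has $\log_\lambda$-length $l+\omega/2$. Choose $\eta_1$ so that $\eta_1\varepsilon^{-4}\Gamma(\mathcal I)$ is logarithmically centered in it. By (17), the supposition of Step 4 holds.

The image of $[1/6,\nu/6]$ under $S$ has $\log_\nu$-length $l-\omega/2$. Choose $\eta_2$ so that $h\eta_2\nu^{N-1-m}$ times this image is logarithmically centered in $\varepsilon\mathcal I$. By (21), $q_2(4N)\in\varepsilon\mathcal I$, with slack at least $c\varepsilon h\omega\ge\varepsilon^7$. By (13), unit 2 ends with type 0.

Since $\Gamma\asymp1$, $hS\asymp1$ and $\nu^m\asymp1$, the rates $\eta_1,\eta_2$ have the stated orders. The slack in the other inequalities is given by Steps 1 and 2. $\square$

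### B. Proof of Theorem 2

Add two isolated nodes to the ring. Each has a different own virus, with self-infection rate $20$. Then add $r\varpi$ to every entry of $B^1$ and $\varpi$ to every entry of $B^2$. Here $r\in[1,2]$ and $\varpi=\varepsilon^{C_2}$, with $C_2$ a large absolute constant. Call the resulting map $f_r$. Assumptions 1–3 and statement i) hold, because $\kappa/h\to1122$ and $\log(1/\varepsilon)=O(1/h)$.

Consider the states in which, at both added nodes, the own level is at least $1/4$ and the foreign level is at most $1/8$. They form a compact convex set that $f_r$ maps into itself. Brouwer's theorem gives a fixed point at which both viruses are present. Since all rates are positive, (2) shows that any periodic point with both viruses present lies in $\operatorname{int}\mathcal D$. This proves ii).

Let $\Omega\subset\mathcal D$ consist of the states in which unit $j$ has type $j\bmod3$, and the foreign level at each chain node is at most $\sqrt\varpi$. The latter condition is preserved by $f_r$. The maps have Lipschitz constant $1+O(h)$. So over $4N$ steps a trajectory deviates from the corresponding solution of (11) by at most $e^{O(T)}\sqrt\varpi<\varepsilon^7$. Three applications of Proposition 1, with the units relabeled cyclically, show that $F_r=f_r^{12N}$ maps $\Omega$ into itself.

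The compact set $\Omega$ has a least element for $\le_K$, obtained by minimizing $x_i$ and maximizing $y_i$ at each node. Its iterates under $F_r$ increase to a fixed point $z_r\in\Omega$. Both viruses are present at $z_r$, so its orbit lies in $\operatorname{int}\mathcal D$. The orbit is a cycle, because $q_0(0)\le2\varepsilon$ and $q_0(4N)>1/12$. Its period divides $12N=O(\kappa^{-2})$.

To obtain stability, we use almost-everywhere differentiability in a monotone parameter, as in Struwe's monotonicity trick [18]. The map $f_r$ is nondecreasing in $r$ for $\le_K$, and hence so is $z_r$. Choose $r\in(1,2)$ at which $z_r$ is differentiable. With our sign convention,

$$\dot z_r=DF_r(z_r)\dot z_r+\partial_rF_r(z_r),\qquad\dot z_r\ge0,\qquad0\ne\partial_rF_r(z_r)\ge0.$$

The matrix $DF_r(z_r)$ is nonnegative and irreducible. Multiplying by its left Perron vector $w\gg0$ gives

$$\big(1-\rho(DF_r(z_r))\big)\,w^\top\dot z_r>0.$$

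Thus $\rho(DF_r(z_r))<1$, which proves iii). $\square$

**Remark 2.** These networks satisfy every hypothesis of [1, Theorem 1], so that theorem is false as stated. Its proof combines monotonicity for $\le_K$ with sub-homogeneity for the usual order. The result it invokes [19] needs both properties for the same order.

## V. Nonexistence of short stable periodic orbits

The next result places no condition on connectivity or on the smallest rate.

**Theorem 3.** There is an absolute constant $c_1>0$ such that, under Assumptions 1 and 2, every cycle in $\mathcal D$ of period $p\le c_1\kappa^{-2}$ is linearly unstable.

*Proof:* Since $p\ge2$, taking $c_1$ small makes $\kappa$ small. Put $m=\lfloor1/(16\kappa)\rfloor$ and $\Xi=(1-\kappa)^{-p}\le e^{2c_1/\kappa}$. By (2), each coordinate of $u=(x,y,s)$ satisfies $\max_ku_i\le\Xi\min_ku_i$ on the cycle.

**Step 1 (high frequencies).** The map $\Pi$ has nonnegative coefficients and degree at most two. Iterating (2) therefore gives

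$$u(k+4)\ge(1-\kappa)^6\big(u(k)+4\Pi(u(k))\big).$$

Let $u^\zeta$ be the orbit of Lemma 2 for the increment map of $u$, starting at $u(k)$, with $|\zeta|\le2$. While $\|u^\zeta\|\le2$, we have, entrywise,

$$|u^\zeta(j+1)|\le(1+4\kappa)|u^\zeta(j)|+2\Pi(|u^\zeta(j)|).$$

Let $\theta=(1+4\kappa)(1-\kappa)^{-6}$, so that $\theta^m\le2$. By induction, $|u^\zeta(j)|\le\theta^ju(k+4j)$ for $j\le m$. Lemma 2 and Schwarz's lemma now give $|\Delta^mu_i|\le2\max_ku_i$.

Let $\hat u_i(\omega)$, for $\omega\in(-\pi,\pi]$, be the discrete Fourier coefficients over one period, normalized by $1/p$. Since $|e^{\mathrm i\omega}-1|\ge\sqrt2$ for $|\omega|\ge\pi/2$,

$$|\hat u_i(\omega)|\le2^{1-m/2}\,\Xi\min_ku_i,\qquad|\omega|\ge\pi/2. \tag{22}$$

**Step 2 (an approximate tangent solution).** Let $\mathsf F$ be the Fourier multiplier equal to $\mathrm i\omega$ for $|\omega|<\pi$ and to $\pi$ at $\omega=\pi$. The tangent sequence $v=\mathsf Fz$ is real, nonzero and of mean zero. With $M_i=\max_k|v_i(k)|$, we have $|\hat z_i(\omega)|\le pM_i$ for $\omega\ne0$.

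The residual $r=v^+-Jv$ has $x$-part

$$r_x=\mathsf F(s\circ Ax)-(\mathsf Fs)\circ Ax-s\circ A\mathsf Fx.$$

Expand it over pairs of frequencies. A pair contributes nothing if one frequency is zero, or if both are below $\pi/2$ in modulus. Otherwise its coefficient has modulus at most $3\pi$. Bound a high-frequency factor by (22), and the other factor in terms of $M$. With $\sigma=6\pi p^32^{-m/2}\Xi$, this gives

$$|r_x|\le\sigma\big[s\circ AM_x+Ax\circ(M_x+M_y)\big]\le\sigma(JM)_x.$$

The last inequality uses $\kappa\le1/2$. The same bound holds for $y$.

**Step 3 (cancellation).** Put $c(k)=J(k)|v(k)|+|r(k)|-|v(k+1)|$. Then

$$c_i(k)\ge J_{ii}|v_i(k)|+|v_i(k+1)-J_{ii}v_i(k)|-|v_i(k+1)|\ge0.$$

If $v_i(k)\ge0$, this implies $\max(v_i(k+1),0)\ge(1-\kappa)v_i(k)-c_i(k)/2$. The same holds for $-v_i$. Within one period, one of $\pm v_i$ passes from $M_i$ to a nonpositive value. Summing over a period therefore gives

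$$\sum_kc_i(k)\ge2M_i/\Xi. \tag{23}$$

Suppose that the cycle is not linearly unstable. For $\vartheta>0$, define the positive periodic sequence

$$w(k)^\top=\sum_{l\ge0}(1+\vartheta)^{-l}\mathbf 1^\top J(k+l-1)\cdots J(k).$$

It satisfies $w(k+1)^\top J(k)\le(1+\vartheta)w(k)^\top$. Hence $\max_kw_i\le(1+\vartheta)^p\,\Xi\min_kw_i$, and

$$\sum_kw(k+1)^\top c(k)\le\big(\vartheta+\sigma(1+\vartheta)\big)\sum_kw(k)^\top M.$$

Combine this with (23), cancel the positive factor $\sum_iM_i\min_kw_i$, and let $\vartheta\to0$. We obtain

$$2\le\sigma p\,\Xi^2=6\pi p^4\,\Xi^3\,2^{-m/2}.$$

This is false when $c_1$ is small enough. $\square$

## VI. Conclusion

Under Assumptions 1–3, almost every trajectory of the discrete-time bivirus model converges to an equilibrium when $\kappa d\log(1/(h\beta_*))$ is below an absolute constant. Stable cycles can appear when this quantity is merely bounded, even with a coexistence equilibrium and arbitrarily small $\kappa$. The least possible period of such a cycle is of order $\kappa^{-2}$.

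The absolute constants have not been evaluated, and Theorem 1 does not exclude unstable cycles. The examples have $d=1$ and nonsymmetric weights. It remains open whether the dependence on $d$ is optimal, and whether undirected networks admit a weaker sampling condition.

## References

[1] S. Gracy, J. Liu, T. Başar, and C. A. Uribe, "A discrete-time networked competitive bivirus SIS model," arXiv:2310.13853, 2023.

[2] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Math. Biosci.*, vol. 28, 1976.

[3] C. Castillo-Chavez, W. Huang, and J. Li, "Competitive exclusion and coexistence of multiple strains in an SIS STD model," *SIAM J. Appl. Math.*, vol. 59, 1999.

[4] J. Liu, P. E. Paré, A. Nedić, C. Y. Tang, C. L. Beck, and T. Başar, "Analysis and control of a continuous-time bi-virus model," *IEEE Trans. Autom. Control*, vol. 64, 2019.

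[5] M. Ye, B. D. O. Anderson, and J. Liu, "Convergence and equilibria analysis of a networked bivirus epidemic model," *SIAM J. Control Optim.*, vol. 60, 2022.

[6] P. E. Paré, D. Vrabac, H. Sandberg, and K. H. Johansson, "Analysis, online estimation, and validation of a competing virus model," *American Control Conference*, 2020.

[7] S. Cui, F. Liu, H. Jardón-Kojakhmetov, and M. Cao, "Discrete-time layered-network epidemics model with time-varying transition rates and multiple resources," arXiv:2206.07425, 2022.

[8] P. Poláčik and I. Tereščák, "Convergence to cycles as a typical asymptotic behavior in smooth strongly monotone discrete-time dynamical systems," *Arch. Rational Mech. Anal.*, vol. 116, 1992.

[9] Y. Wang, J. Yao, and Y. Zhang, "Prevalent behavior of smooth strongly monotone discrete-time dynamical systems," arXiv:2103.04746, 2021.

[10] P. Takáč, "Linearly stable subharmonic orbits in strongly monotone time-periodic dynamical systems," *Proc. Amer. Math. Soc.*, vol. 115, 1992.

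[11] Y. Wang and J. Yao, "Sharpened dynamics alternative and its $C^1$-robustness for strongly monotone discrete dynamical systems," arXiv:2109.10487, 2021.

[12] E. D. Sontag, "Some intuition for why cooperative systems 'look 1-dimensional' and 2-cooperative systems 'look 2-dimensional'," arXiv:2607.27176, 2026.

[13] V. Gelfreich and A. Vieiro, "On exponentially accurate approximation of a near the identity map by an autonomous flow," arXiv:2411.03188, 2024.

[14] M. W. Hirsch, "Systems of differential equations that are competitive or cooperative. II. Convergence almost everywhere," *SIAM J. Math. Anal.*, vol. 16, 1985.

[15] S. Müller, J. Hofbauer, L. Endler, C. Flamm, S. Widder, and P. Schuster, "A generalized model of the repressilator," *J. Math. Biol.*, vol. 53, 2006.

[16] N. Strelkowa and M. Barahona, "Transient dynamics around unstable periodic orbits in the generalized repressilator model," arXiv:1012.3938, 2010.

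[17] B. Fiedler and J. Scheurle, "Discretization of homoclinic orbits, rapid forcing and 'invisible' chaos," *Mem. Amer. Math. Soc.*, vol. 119, 1996.

[18] M. Struwe, "The existence of surfaces of constant mean curvature with free boundaries," *Acta Math.*, vol. 160, 1988.

[19] D. Deplano, M. Franceschelli, and A. Giua, "A nonlinear Perron–Frobenius approach for stability and consensus of discrete-time multi-agent systems," *Automatica*, vol. 118, 2020.
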